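\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\title{A Learning Rate for Every Rival:\\ Adapting to Heterogeneous Bernstein Conditions in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online learners with second-order guarantees adapt to the Bernstein condition. That condition gives one pair of parameters to the whole class of experts, so a single noisy near-tie with the best expert determines the price paid for all of them. We ask whether a learner can adapt to a separate Bernstein condition for each expert, and show that it can. We prove an individual-sequence regret bound in which every rival of the comparator has its own learning rate, chosen in hindsight, and the log-prior term is localized. It follows that Bernstein rates add over any partition of the experts, each part paying only for its own complexity, in expectation and with high probability. If the rivals have Bernstein constants $b_1\ge\dots\ge b_{N-1}$, the regret bound improves from $b_1\ln N$ to $\sum_r b_r/r$. We determine the minimax regret for every such sequence up to a universal factor, and show that Squint misses it by a polynomial factor. The bound also removes a logarithm from the leading term of the known rates for i.i.d.\ online convex optimization.
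\end{abstract}

\section{Introduction}

In prediction with $N$ experts, the worst-case regret after $T$ rounds is of order $\sqrt{T\ln N}$. Second-order methods replace $T$ by a cumulative variance \citep{CMS07,dR14,GSvE14,KvE15}. \citet{KGvE16} showed what this buys when the losses are random. Under a Bernstein condition with constant $B$ and exponent $\kappa$, which need only hold conditionally on the past, the regret is of order $(B\ln N)^{1/(2-\kappa)}T^{(1-\kappa)/(2-\kappa)}$, up to additive logarithms and iterated logarithmic factors. See \citet{MG19} for the dependence on $B$.

The Bernstein condition is a worst case over experts. Suppose that the best expert has one rival with constant $B\gg1$, and $N-2$ rivals with constant $1$, all at exponent $1$. The known bound is $B\ln N$. Yet the problem consists of one hard decision between two experts and one easy decision among $N$, which suggests regret $B+\ln N$. The learner does not know which two experts form the hard pair, and mixing over all candidate pairs at learning rate $1/B$ costs $B\ln N$ again. This raises the question studied here: \emph{can one learner, with a worst-case guarantee, adapt to a different Bernstein condition for every expert?}

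The answer is yes, with only a constant-factor overhead. Following the strategy of \citet{KGvE16}, we derive the stochastic results from an inequality that holds on every loss sequence. The inequality we need is new (Theorem~\ref{thm:main}). It splits the variance according to the rival that caused it, lets us choose a learning rate for each rival after the game, and charges each rate only for the prior mass of the rivals that require it. The resulting rates are optimal for every sequence of Bernstein constants (Theorem~\ref{thm:minimax}).

Several earlier algorithms maintain a learning rate per expert \citep{GSvE14,KvE15,CLW21}. In their bounds the rate belongs to the \emph{comparator}, and the whole complexity $\ln N$ is paid at that one rate. The recent bounds of \citet{F26} and \citet{Luo26} also multiply a single variance by a single complexity. Closest in purpose is the semi-adversarial theory of \citet{BNR23} and \citet{N21}. There, $N_0$ experts compete for the lead, the others trail by a gap $\Delta$, and the optimal regret is of order $\sqrt{T\ln N_0}+(\ln N)/\Delta$. Those results allow the best expert to change over time, which our fast rates do not. On the other hand, they rely on gaps and do not exploit small variances. For i.i.d.\ batch learning, localized complexities are classical \citep{Kol06,Cat07}; see also \citet{MVZ23}. We obtain a localization that holds pathwise.

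Section~\ref{sec:setup} states the results and Section~\ref{sec:examples} compares them with earlier bounds on examples. Section~\ref{sec:proof} constructs the learner and proves the upper bounds. The appendices treat lower bounds, continuous models and computation.

\section{Setup}\label{sec:setup}

\subsection{Hedge Setting}

There are at least two and at most countably many experts, with prior masses $\pi^j>0$ that sum to one. In round $t$ the learner chooses a probability vector $w_t$, then sees losses $\ell_t^j\in[0,1]$ and pays $\langle w_t,\ell_t\rangle$. Given a comparator $k$, we call the other experts its \emph{rivals}. The regret to $k$, and the variance caused by rival $j$, are
\[
R_T^k=\sum_{t=1}^T\bigl(\langle w_t,\ell_t\rangle-\ell_t^k\bigr),
\qquad
W_T^{jk}=\sum_{t=1}^T w_t^j(\ell_t^j-\ell_t^k)^2 .
\]
For comparison, Squint \citep[Theorem~4]{KvE15} guarantees
\begin{equation}\label{eq:squint}
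R_T^k\le\sqrt{V_T^kK_T^k}+K_T^k,
\qquad K_T^k=O\bigl(\ln(1/\pi^k)+\ln\ln T\bigr),
\end{equation}
where $V_T^k=\sum_{t\le T}(\langle w_t,\ell_t\rangle-\ell_t^k)^2$.

\subsection{Localized Complexity}

A \emph{profile} for $k$ is a family $b=(b_j)_{j\ne k}$ of numbers in $[1,\infty)$. We think of $1/b_j$ as the learning rate used against rival $j$. The complexity of a profile is
\[
H(k,b)=\int_0^\infty\ln\Bigl(1+\frac{\pi\{j\ne k: b_j>y\}}{\pi^k}\Bigr)\,dy .
\]
It satisfies $H(k,cb)=cH(k,b)$ for $c\ge1$, and a constant profile has $H(k,b)=b\ln(1/\pi^k)$. In general,
\begin{equation}\label{eq:Hbounds}
\ln\frac1{\pi^k}\le H(k,b)\le\sum_{j\ne k}\frac{\pi^j}{\pi^k}\,b_j .
\end{equation}
For the uniform prior on $N$ experts, sort the profile as $b_{(1)}\ge b_{(2)}\ge\cdots$. The identity $\ln(1+n)=\sum_{r\le n}\ln(1+1/r)$ then gives
\begin{equation}\label{eq:harmonic}
H(k,b)=\sum_{r=1}^{N-1}b_{(r)}\ln\Bigl(1+\frac1r\Bigr)\le\sum_{r=1}^{N-1}\frac{b_{(r)}}r .
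\end{equation}

\subsection{Stochastic Assumptions, One Rival at a Time}

Let the losses be adapted to a filtration $(\mathcal G_t)$, and write $\E_t=\E[\,\cdot\mid\mathcal G_{t-1}]$. Fix a comparator $k$ and put $x_t^j=\ell_t^j-\ell_t^k$. Both conditions below are required almost surely in every round. The first is the condition of \citet{BM06}, in the conditional form used by \citet{KGvE16}, imposed on a single rival.

\begin{condition}\label{cond:bern}
Let $B>0$ and $\kappa\in[0,1]$. Rival $j$ is \emph{$(B,\kappa)$-Bernstein} if $\E_t[x_t^j]\ge0$ and $\E_t[(x_t^j)^2]\le B\,\E_t[x_t^j]^\kappa$, where $0^0=1$.
\end{condition}

\begin{condition}\label{cond:profile}
The losses \emph{have profile $b$ with slack $(\epsilon_t)$} if each $\epsilon_t\ge0$ is $\mathcal G_{t-1}$-measurable and
\[
\E_t[(x_t^j)^2]\le b_j\bigl(\E_t[x_t^j]+\epsilon_t\bigr)\qquad\text{for all }j\ne k .
\]
\end{condition}

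The conditions are linked by the elementary inequality
\begin{equation}\label{eq:linearize}
B\Delta^\kappa\le B\epsilon^{\kappa-1}(\Delta+\epsilon)\qquad(\Delta\ge0,\ \epsilon>0).
\end{equation}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
For every prior $\pi$ there is a deterministic learner such that, for every loss sequence, every $T$, every expert $k$ and every profile $b$ for $k$,
\[
R_T^k\;\le\;\sum_{j\ne k}\frac{W_T^{jk}}{b_j}+C\,H(k,b).
\]
Here $C$ is a universal constant.
\end{theorem}

Our proof gives $C=10^8$, and we have not tried to reduce it. The profile may depend on the entire loss sequence, yet there is no term for describing it. Optimizing over constant profiles gives
\begin{equation}\label{eq:worstcase}
R_T^k\le2\sqrt{CW_T^k\ln(1/\pi^k)}+C\ln(1/\pi^k),
\qquad W_T^k=\sum_jW_T^{jk}\le T,
\end{equation}
so the worst-case regret has the optimal order. Since $V_T^k\le W_T^k$, Theorem~\ref{thm:main} does not imply \eqref{eq:squint} on individual sequences. For Bernstein rates the larger variance costs nothing.

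\begin{theorem}\label{thm:stoch}
Under Condition~\ref{cond:profile}, any learner with the guarantee of Theorem~\ref{thm:main} satisfies
\[
\E[R_T^k]\le4C\,H(k,b)+\E\sum_{t\le T}\epsilon_t .
\]
If $\bar b=\sup_jb_j$ is finite and $\delta\in(0,1)$, then with probability at least $1-\delta$, for all $T$ simultaneously,
\[
R_T^k\le8C\,H(k,b)+\sum_{t\le T}\epsilon_t+5\bar b\ln(1/\delta).
\]
\end{theorem}

\begin{corollary}\label{cor:groups}
Partition the rivals of $k$ into groups $G_1,\dots,G_m$, such that the members of $G_g$ are $(B_g,\kappa_g)$-Bernstein. Put $K_0=\ln(1/\pi^k)$ and $K_g=\ln(1+\pi(G_g)/\pi^k)$. Then
\[
\E[R_T^k]=O\Bigl(K_0+\sum_{g=1}^m(B_gK_g)^{\frac1{2-\kappa_g}}\,T^{\frac{1-\kappa_g}{2-\kappa_g}}\Bigr),
\]
with a universal implied constant. For each $T$, the same bound holds for $R_T^k$ with probability at least $1-\delta$ after $\ln(1/\delta)$ is added to each of $K_0,\dots,K_m$.
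\end{corollary}

The learner knows neither the partition nor its parameters. The case $m=1$ is the Hedge part of the main theorem of \citet{KGvE16}, without its $\ln\ln T$ term. For the uniform prior that term could already be avoided with the bounds of \citet{CMS07}, and \citet{Ora26} removes it from the data-independent Squint bound.

We now turn to optimality. Given $b_1\ge\dots\ge b_{N-1}\ge1$, let $\mathcal P(b)$ be the set of loss processes on $N$ experts that satisfy Condition~\ref{cond:profile} with zero slack, for some $k$ and some assignment of these constants to its rivals. Regret is measured against that $k$. Define
\[
\Psi_T(b)=\inf_{\tau\ge1}\Bigl\{\frac T\tau+\sum_{r=1}^{N-1}\frac{\min\{b_r,\tau\}}r\Bigr\}.
\]

\begin{theorem}\label{thm:minimax}
Let $T\ge\log_2N$. With the uniform prior, the learner of Theorem~\ref{thm:main} has $\E[R_T^k]\le4C\,\Psi_T(b)$ on every process in $\mathcal P(b)$. Conversely, every learner, even one that knows $b$ and $T$, has $\E[R_T^k]\ge\Psi_T(b)/240$ on some process in $\mathcal P(b)$. This process can be taken independent over rounds, and i.i.d.\ if $T\ge Nb_1^2$.
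\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Examples}\label{sec:examples}

\subsection{Hedge Setting: A Few Difficult Rivals}

Take the uniform prior. Suppose that $n\ge1$ rivals satisfy only $\E_t[x_t^j]\ge0$, which makes them $(1,0)$-Bernstein, and that the others are $(B,\kappa)$-Bernstein. Corollary~\ref{cor:groups} gives expected regret
\[
O\Bigl(\sqrt{T\ln(n+1)}+(B\ln N)^{\frac1{2-\kappa}}T^{\frac{1-\kappa}{2-\kappa}}+\ln N\Bigr).
\]
A single Bernstein condition for the whole class gives only $\sqrt{T\ln N}$, already for $n=1$.

One might hope that a finer analysis of Squint would suffice. The next result, proved in Appendix~\ref{app:squint}, rules this out for the version with the improper prior on learning rates, which is the one used by \citet{KGvE16}.

\begin{proposition}\label{prop:squint}
For large $n$, let $N=\lceil e^n\rceil$ and $T=n^3$. There are i.i.d.\ losses with profile $(n,1,\dots,1)$ and zero slack on which, with the uniform prior, Squint has expected regret $\Omega(T^{1/2})$ and the learner of Theorem~\ref{thm:main} has expected regret $O(T^{1/3})$.
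\end{proposition}

Another approach is to run Follow the Leader with a safeguard \citep{dR14,BBY24}. But beyond i.i.d.\ losses, the leader can be poor even when all $b_j=1$. In round $1$, give expert $N$ loss $1/2$ and expert $j<N$ loss $1/2+\xi j/(4N)$, where $\xi$ is a random sign with mean $1/2$. In rounds $t=2,\dots,N$, give expert $N+1-t$ loss $1$ and all others loss $0$. Every rival of $N$ is $(1,1)$-Bernstein. When $\xi=-1$ the leader has loss $1$ in each later round, so its expected regret is at least $(N-1)/4$.

\subsection{Hedge Setting: Countably Many Experts}

\citet[Section~3.2]{KGvE16} illustrate the exponent $\kappa\in(0,1)$ with a countable class. Expert $1$ is best, and the excess loss of expert $j\ge2$ has mean $j^{-2/\kappa}$ and second moment $j^{-2}$. No larger exponent holds for this class, and their bound grows as $T^{(1-\kappa)/(2-\kappa)}$.

Use their prior $\pi^j=1/(j(j+1))$. For each $J\ge1$, the losses have profile $b_j=\min\{j,J\}^{2/\kappa-2}$ with slack $J^{-2/\kappa}$. By \eqref{eq:Hbounds} and Theorem~\ref{thm:stoch}, the expected regret is $O(TJ^{-2/\kappa}+\sum_jj^{-2}b_j)$. Optimizing over $J$ gives
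\[
\E[R_T^1]=
\begin{cases}
O\bigl(T^{(2-3\kappa)/(4-3\kappa)}\bigr)&\text{if }\kappa<2/3,\\
O(\ln T)&\text{if }\kappa=2/3,\\
O(1)&\text{if }\kappa>2/3,
\end{cases}
\]
with constants that depend on $\kappa$. The exponent of $T$ improves for every $\kappa$, because the difficult rivals carry little prior mass.

\subsection{Online Convex Optimization: Removing a Logarithm}

In a parametric model with $\kappa<1$, the rivals that require a small learning rate are close to the optimum, and there are few of them. Localization exploits this. Let $\mathcal U\subset\mathbb R^d$ be compact and convex with diameter $D$. Let the losses be convex with subgradients of norm at most $G$, scaled so that $DG=1$.

\begin{proposition}\label{prop:oco}
There is a randomized learner, which observes each loss function in full, with the following two properties. Its regret is $O(\sqrt T)$ on every sequence. If the losses are i.i.d., $u^*$ minimizes their mean, and for some $B>0$ and $\kappa\in(0,1)$ the variables $x^u=\langle u-u^*,\nabla\ell_1(u)\rangle$ satisfy $\E[(x^u)^2]\le B\,\E[x^u]^\kappa$ for all $u\in\mathcal U$, then its expected regret to $u^*$ is
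\[
O_\kappa\Bigl((Bd)^{\frac1{2-\kappa}}T^{\frac{1-\kappa}{2-\kappa}}+d\ln(eT)\Bigr).
\]
\end{proposition}

The bound of \citet{KGvE16} for MetaGrad \citep{vEK16} has $d\ln T$ in place of $d$ in the leading term. It does, however, need only gradients, and it extends beyond i.i.d.\ losses. Appendix~\ref{app:cont} proves the proposition through a statement about general priors.

\section{Proof of Main Result}\label{sec:proof}

The learner is Follow the Regularized Leader on a space of joint guesses for the comparator and its profile. As in \citet{SL14} and \citet{CLW21}, each guess is charged its loss plus a quadratic correction. The work lies in the regularizer. We first show that curvature at scale $2^a$ is needed only for experts that are contested at that scale. We then supply this curvature at a localized price. The design was guided by the correspondence between regularizers and information measures for Thompson sampling \citep{RVR16,ZL19}, although the proof does not use it.

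\subsection{Notation: Scenarios and Jensen Gaps}

\begin{definition}
A \emph{scenario} $\sigma=(k,S_0,S_1,\dots)$ consists of an expert $k$ and, for each \emph{level} $a\ge0$, a set $S_a$ of its rivals. The sets need not be nested. Put
\[
M_a=\pi^k+\pi(S_a),\qquad L_a=\ln\frac{M_a}{\pi^k},\qquad
\eta_j=\sum_{a:\,j\notin S_a}2^{-a}.
\]
We require that $\cost(\sigma)=\ln(1/\pi^k)+\sum_a2^aL_a$ be finite. A \emph{mixture} is a finitely supported probability distribution on scenarios.
\end{definition}

Primed symbols refer to a second scenario $\sigma'$. We say that $\sigma$ and $\sigma'$ \emph{clash at level $a$} if $k'\in S_a$ and $k\in S_a'$. A clash implies
\begin{equation}\label{eq:clash}
\max\{L_a,L_a'\}\ge\ln2
\qquad\text{and}\qquad
M_a'\le\pi^ke^{L_a+L_a'} .
\end{equation}
The first inequality holds because both $M_a$ and $M_a'$ are at least $\pi^k+\pi^{k'}$. The second holds because $M_a'=\pi^{k'}e^{L_a'}$ and $\pi^{k'}\le M_a=\pi^ke^{L_a}$.

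For a mixture $\mu$, let $p(\mu)$ be the distribution of $k$. For a mixture $\nu$ with $\nu(k=i)>0$, write $\nu_i=\nu(\,\cdot\mid k=i)$. Expert $i$ is \emph{contested at level $a$} under $\nu$ if independent draws $\sigma\sim\nu_i$ and $\sigma'\sim\nu$ clash at level $a$ with probability at least $1/4$.

We will compare two mixtures $\mu$ and $\nu$, with marginals $p=p(\mu)$ and $q=p(\nu)$. For such a pair define, with $0/0=0$,
\[
h_i=\frac{(p^i-q^i)^2}{p^i+q^i},
\qquad
I=\{i: q^i>0,\ q^i/2\le p^i\le2q^i\},
\]
and let $I_a$ be the set of members of $I$ that are contested at level $a$ under $\nu$. Put $\mu_u=(1-u)\mu+u\nu$. The \emph{Jensen gap} of a concave function $F$ is
\[
J_F(\mu,\nu)=F(\mu_{1/2})-\tfrac12F(\mu)-\tfrac12F(\nu)\ge0 .
\]
Since $\mu_{1/2}=\frac13\mu+\frac23\mu_{3/4}$, concavity also gives
\begin{equation}\label{eq:half}
J_F(\mu,\nu)-J_F(\mu_{1/2},\nu)=\tfrac32F(\mu_{1/2})-\tfrac12F(\mu)-F(\mu_{3/4})\ge0 .
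\end{equation}

\subsection{Only Contested Experts Need Curvature}

\begin{lemma}\label{lem:median}
For mixtures $\mu,\nu$ and a loss vector $\ell$, let $Q=\E_\nu\bigl[\sum_jp^j\eta_j(\ell^j-\ell^k)^2\bigr]$. Then
\[
\langle p-q,\ell\rangle\le Q+12\sum_ih_i+12\sum_{a\ge0}2^a\sum_{i\in I_a}h_i .
\]
\end{lemma}

\begin{proof}
Put $m^i=\min\{p^i,q^i\}$ and $v=1-\sum_im^i=\frac12\sum_i|p^i-q^i|$. By Cauchy--Schwarz, $v^2\le\frac12\sum_ih_i$. If $v\ge1/4$, then $\langle p-q,\ell\rangle\le v\le4v^2\le2\sum_ih_i$ and we are done.

Assume $v<1/4$, and let $z$ be a median of the values $\ell^i$ under the weights $m^i$. Each of the sets $\{i:\ell^i\le z\}$ and $\{i:\ell^i\ge z\}$ has $m$-mass at least $3/8$. The measure $\tilde\nu=\sum_im^i\nu_i$ satisfies $\tilde\nu\le\nu$, and its marginal $m$ satisfies $m\le p$. Using these two facts and then symmetrizing, we get
\begin{align*}
Q&\ge\iint\eta_{k'}\,(\ell^{k'}-\ell^k)^2\,\tilde\nu(d\sigma)\,\tilde\nu(d\sigma')\\
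&=\frac12\sum_im^i\iint(\eta_{k'}+\eta_i')(\ell^{k'}-\ell^i)^2\,\nu_i(d\sigma)\,\tilde\nu(d\sigma').
\end{align*}

Fix $i\in I$, and let $a_i$ be the first level at which $i$ is not contested. Such a level exists by \eqref{eq:clash}, because $L_a\to0$ for each of the finitely many scenarios in the support of $\nu$. Under $\nu_i\otimes\tilde\nu$, the event $|\ell^{k'}-\ell^i|\ge|z-\ell^i|$ has mass at least $3/8$, and a clash at level $a_i$ has mass less than $1/4$. When there is no such clash, $\eta_{k'}+\eta_i'\ge2^{-a_i}$. Hence
\begin{equation}\label{eq:Qlower}
Q\ge\frac1{16}\sum_{i\in I}2^{-a_i}m^i(\ell^i-z)^2 .
\end{equation}

Now write $\langle p-q,\ell\rangle=\sum_i(p^i-q^i)(\ell^i-z)$. For $i\notin I$ we have $|p^i-q^i|\ge(p^i+q^i)/3$, so the $i$th term is at most $3h_i$. For $i\in I$ we have $p^i+q^i\le3m^i$, so the $i$th term is at most
\[
\sqrt{3m^ih_i}\,|\ell^i-z|\le\frac{2^{-a_i}m^i(\ell^i-z)^2}{16}+12\cdot2^{a_i}h_i .
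\]
Sum over $i$ and apply \eqref{eq:Qlower}. The claim follows because $2^{a_i}=1+\sum_{a<a_i}2^a$, and $i\in I_a$ for all $a<a_i$.
\end{proof}

\subsection{A Corrected Binary Entropy}

For $p,s\ge0$ with $p+s\le1$, define
\[
\phi(p,s)=p\ln\frac{p+s}p+s\ln\frac{p+s}s-ps,
\]
with the continuous extension $\phi=0$ when $ps=0$. Below, $p$ will be the probability that an expert is the comparator, and $s$ the probability that it is a difficult rival. The entropy terms alone are linear along rays from the origin. The product term supplies curvature in that direction.

\begin{lemma}\label{lem:phi}
The function $\phi$ is concave. At a point with $p,s>0$, its second derivative in direction $(\dot p,\dot s)$ satisfies $-\ddot\phi\ge s\dot p^2/p$. Moreover, for every $\lambda\ge1$,
\[
0\le\phi(p,s)\le4\lambda p+e^{-3\lambda}s .
\]
\end{lemma}

\begin{proof}
Differentiating twice and using $p+s\le1$, we find
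\[
-\ddot\phi=\frac{ps}{p+s}\Bigl(\frac{\dot p}p-\frac{\dot s}s\Bigr)^2+2\dot p\dot s
\ge ps\Bigl(\frac{\dot p}p-\frac{\dot s}s\Bigr)^2+2\dot p\dot s
=\frac{s\dot p^2}p+\frac{p\dot s^2}s .
\]
Concavity extends to the boundary by continuity. Nonnegativity follows from $\ln\frac{p+s}p\ge\frac s{p+s}\ge s$. Finally, entropy is at most cross-entropy, so $\phi\le p\ln(1+y)+s\ln(1+1/y)$ for every $y>0$. Take $y=e^{3\lambda}$.
\end{proof}

\subsection{The Regularizer for One Level}

Fix a level $a$ and write $S,M,L$ for $S_a,M_a,L_a$. Throughout this subsection $\lambda$ ranges over $\{1,2,4,\dots\}$. Define the following functions of a mixture $\mu$:
\[
s_\lambda^i=\mu\bigl(i\in S,\ M\le e^{2\lambda}\pi^i\bigr),\qquad
g_\lambda^i=\mu\bigl(k=i,\ L>\lambda/2\bigr),\qquad
\phi_\lambda^i=\phi\bigl(p^i(\mu),s_\lambda^i\bigr).
\]
The last is well defined because the events $k=i$ and $i\in S$ are disjoint. Set
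\begin{equation}\label{eq:Phia}
\Phi_a=\sum_\lambda\min\Bigl\{\sum_i\phi_\lambda^i,\ 200\lambda\sum_ig_\lambda^i\Bigr\}
+\sum_\lambda\sum_i\min\Bigl\{\phi_\lambda^i,\ 200\lambda g_\lambda^i+e^{-3\lambda}s_\lambda^i\Bigr\}.
\end{equation}
The second argument of each minimum is a linear cap. The caps keep $\Phi_a$ small, and we will see that a suitable cap is inactive whenever curvature is needed.

\begin{lemma}\label{lem:level}
The function $\Phi_a$ is concave, and for all mixtures $\mu,\nu$,
\[
0\le\Phi_a(\mu)\le1601\,\E_\mu[L_a],
\qquad
J_{\Phi_a}(\mu,\nu)\ge\frac1{512}\sum_{i\in I_a}h_i .
\]
\end{lemma}

\begin{proof}
Each term of \eqref{eq:Phia} is a minimum of nonnegative concave functions, so it is nonnegative and concave.

\emph{Size.} On the event that defines $s_\lambda^i$ we have $1\le e^{2\lambda}\pi^i/M$. Since $\pi(S)/M=1-e^{-L}$,
\begin{equation}\label{eq:sums}
\sum_is_\lambda^i\le e^{2\lambda}\,\E_\mu[1-e^{-L}]\le e^{2\lambda}\min\{1,\E_\mu[L]\}.
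\end{equation}
Bound each minimum in \eqref{eq:Phia} by its cap. As $\sum_{\lambda<2L}\lambda\le4L$ and $\sum_\lambda e^{-\lambda}\le1$, this gives
\[
\Phi_a(\mu)\le\sum_\lambda\Bigl(400\lambda\,\mu(L>\lambda/2)+e^{-\lambda}\E_\mu[L]\Bigr)\le1601\,\E_\mu[L].
\]
For later use, Lemma~\ref{lem:phi} and \eqref{eq:sums} also show that $\sum_i\phi_\lambda^i\le5\lambda$ for every mixture.

\emph{A scale for each contested expert.} Fix $i\in I_a$. Let $\lambda=\lambda_i$ be the smallest scale with $\nu(L>\lambda)\le1/16$ and $\nu_i(L>\lambda)\le1/16$. With probability at least $1/4-2/16=1/8$, independent draws $\sigma\sim\nu_i$ and $\sigma'\sim\nu$ clash and have $L,L'\le\lambda$. By \eqref{eq:clash}, this implies $i\in S'$ and $M'\le e^{2\lambda}\pi^i$. Therefore $s_\lambda^i(\nu)\ge1/8$.

For $u\in[1/2,1]$ we have $\mu_u\ge\nu/2$. Thus $s_\lambda^i(\mu_u)\ge1/16$ and $0<p^i(\mu_u)\le p^i+q^i$. By Lemma~\ref{lem:phi}, the function $u\mapsto\phi_\lambda^i(\mu_u)$ has second derivative at most $-h_i/16$ on this interval of length $1/2$. Consequently
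\begin{equation}\label{eq:gapi}
J_{\phi_\lambda^i}(\mu_{1/2},\nu)\ge\frac{(1/2)^2}8\cdot\frac{h_i}{16}=\frac{h_i}{512}.
\end{equation}

\emph{One of the two caps is inactive.} At least one of $\nu(L>\lambda/2)$ and $\nu_i(L>\lambda/2)$ exceeds $1/16$. For $\lambda\ge2$ this follows from the minimality of $\lambda$. For $\lambda=1$ the two probabilities sum to at least $1/4$, because a clash forces $\max\{L,L'\}\ge\ln2>1/2$.

If $\nu(L>\lambda/2)>1/16$, then for all $u\in[1/2,1]$,
\[
200\lambda\sum_jg_\lambda^j(\mu_u)\ge\frac{200\lambda}{32}\ge5\lambda\ge\sum_j\phi_\lambda^j(\mu_u).
\]
So the term with index $\lambda$ in the first sum of \eqref{eq:Phia} equals $\sum_j\phi_\lambda^j$ on the whole segment from $\mu_{1/2}$ to $\nu$. We assign $i$ to this term.

Otherwise $\nu_i(L>\lambda/2)>1/16$. For $u\in[1/2,1]$ we then have $g_\lambda^i(\mu_u)\ge q^i/32$. Since $i\in I$, we also have $p^i(\mu_u)\le\frac32q^i$. Hence $200g_\lambda^i(\mu_u)\ge4p^i(\mu_u)$. By Lemma~\ref{lem:phi}, the term with index $(\lambda,i)$ in the second sum equals $\phi_\lambda^i$ on the whole segment. We assign $i$ to that term.

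Jensen gaps are additive, and they are nonnegative for concave functions. By \eqref{eq:gapi}, the gap of each term between $\mu_{1/2}$ and $\nu$ is therefore at least the sum of $h_i/512$ over the experts assigned to it. Sum over the terms and apply \eqref{eq:half}.
\end{proof}

\subsection{From the Regularizer to the Regret Bound}

Let $\Ent$ denote Shannon entropy, and define the concave function
\[
\Phi(\mu)=48\Ent(p(\mu))+6144\sum_{a\ge0}2^a\Phi_a(\mu).
\]
We have $\Ent(p)\le\sum_ip^i\ln(1/\pi^i)$ and $6144\cdot1601<10^7$. Lemma~\ref{lem:level} therefore gives
\begin{equation}\label{eq:size}
0\le\Phi(\mu)\le10^7\,\E_\mu[\cost].
\end{equation}
The Jensen gap of $\Ent$ between $p$ and $q$ is at least $\frac14\sum_ih_i$. To see this, apply $(1+v)\ln(1+v)+(1-v)\ln(1-v)\ge v^2$ with $v=(p^i-q^i)/(p^i+q^i)$ in each coordinate. Since $6144=12\cdot512$, Lemmas~\ref{lem:median} and~\ref{lem:level} combine to
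\begin{equation}\label{eq:onestep}
\langle p(\mu),\ell\rangle\le\E_\nu\Bigl[\ell^k+\sum_jp^j(\mu)\,\eta_j(\ell^j-\ell^k)^2\Bigr]+J_\Phi(\mu,\nu)
\end{equation}
for all mixtures $\mu,\nu$ and all loss vectors $\ell$.

\paragraph{The learner.} For $t\ge0$ define the convex objective
\[
F_t(\mu)=10^7\,\E_\mu[\cost]-\Phi(\mu)+\sum_{n=1}^t\E_\mu\Bigl[\ell_n^k+\sum_jw_n^j\,\eta_j(\ell_n^j-\ell_n^k)^2\Bigr],
\]
and let $F_t^*$ be its infimum over mixtures. Put $\gamma=\min_j\ln(1/\pi^j)>0$ and $\gamma_t=\gamma/(t(t+1))$. In round $t$, choose $\mu_t$ with $F_{t-1}(\mu_t)\le F_{t-1}^*+\gamma_t$ and play $w_t=p(\mu_t)$.\footnote{The choice can be made measurably. For fixed $\mu$, $F_t(\mu)$ is continuous in the history, with the product topology on losses and the $\ell_1$ topology on weights. This space is separable and metrizable, so by Lindel\"of's theorem a fixed countable list of mixtures has the same infimum for every history. Take the first member of the list that meets the tolerance.}

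\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $F_{t-1}+\Phi$ is linear. So for every mixture $\nu$,
\begin{align*}
F_{t-1}(\nu)&=2F_{t-1}\Bigl(\frac{\mu_t+\nu}2\Bigr)-F_{t-1}(\mu_t)+2J_\Phi(\mu_t,\nu)\\
&\ge F_{t-1}^*-\gamma_t+J_\Phi(\mu_t,\nu).
\end{align*}
By \eqref{eq:onestep}, $F_t(\nu)-F_{t-1}(\nu)\ge\langle w_t,\ell_t\rangle-J_\Phi(\mu_t,\nu)$. Adding these inequalities and minimizing over $\nu$ gives
\[
F_t^*\ge F_{t-1}^*+\langle w_t,\ell_t\rangle-\gamma_t .
\]
By \eqref{eq:size} we have $F_0^*\ge0$, and hence $\sum_{t\le T}\langle w_t,\ell_t\rangle\le F_T^*+\gamma$. Bound $F_T^*$ by the value of $F_T$ at the point mass on a scenario $\sigma$, and use $\Phi\ge0$. This yields
\begin{equation}\label{eq:scenario}
R_T^k\le\sum_{j\ne k}\eta_jW_T^{jk}+10^7\cost(\sigma)+\gamma .
\end{equation}

Given $k$ and a profile $b$ with $H(k,b)<\infty$, take $S_a=\{j\ne k:b_j>2^{a-1}\}$. A rival $j$ lies outside $S_a$ exactly when $2^{-a}\le1/(2b_j)$, so $\eta_j\le1/b_j$. The integrand of $H(k,b)$ is nonincreasing and equals $L_a$ at $y=2^{a-1}$. Its integral over $[2^{a-2},2^{a-1}]$ is thus at least $2^aL_a/4$. Together with \eqref{eq:Hbounds}, this gives $\cost(\sigma)\le5H(k,b)$ and $\gamma\le H(k,b)$. Substituting in \eqref{eq:scenario} proves the theorem.
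\end{proof}

\subsection{From the Regret Bound to Stochastic Rates}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Write $H=H(k,b)$ and
\[
r_t=\sum_jw_t^jx_t^j,
\qquad
u_t=\sum_{j\ne k}\frac{w_t^j(x_t^j)^2}{b_j}\in[0,1].
\]
Condition~\ref{cond:profile} gives $\E_t[u_t]\le\E_t[r_t]+\epsilon_t$. Theorem~\ref{thm:main} with profile $2b$ gives $R_T^k\le\frac12\sum_tu_t+2CH$. Taking expectations and rearranging proves the first claim.

With profile $4b$ we get $R_T^k\le\frac14\sum_tu_t+4CH$. Double this inequality and subtract $R_T^k=\sum_tr_t$ to obtain
\[
R_T^k\le8CH+\sum_{t\le T}Y_t,\qquad Y_t=\tfrac12u_t-r_t .
\]
Jensen's inequality gives $r_t^2\le\bar bu_t$, so $Y_t^2\le\frac12u_t^2+2r_t^2\le\frac52\bar bu_t$. Also $\E_t[Y_t]\le\epsilon_t-\frac12\E_t[u_t]$. Let $\theta=1/(5\bar b)$. Using $e^y\le1+y+y^2$ for $y\le1$, we find
\[
\E_t[e^{\theta Y_t}]\le1+\theta\epsilon_t+\theta\,\E_t[u_t]\bigl(\tfrac52\theta\bar b-\tfrac12\bigr)\le e^{\theta\epsilon_t}.
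\]
Thus $\exp\bigl(\theta\sum_{t\le T}(Y_t-\epsilon_t)\bigr)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:groups}]
Let $\rho_g$ be the $g$th summand in the claimed bound, so that $\rho_g^{2-\kappa_g}=B_gK_gT^{1-\kappa_g}$. Put $\epsilon=\max_g\rho_g/T$ and $\beta_g=B_g\epsilon^{\kappa_g-1}$. Then $\beta_gK_g\le\rho_g$. By \eqref{eq:linearize}, Condition~\ref{cond:profile} holds with slack $\epsilon$ and $b_j=\max\{1,\beta_g\}$ for $j\in G_g$. Subadditivity of $y\mapsto\ln(1+y)$ gives $H(k,b)\le K_0+\sum_g\beta_gK_g$. Now apply Theorem~\ref{thm:stoch}. For the bound in probability, repeat the argument with the enlarged values of $K_g$, and use $\bar b\le1+\sum_g\beta_g$.
\end{proof}

\section{Conclusion}

A learner can adapt to a separate Bernstein condition for every expert while keeping a worst-case guarantee of the optimal order. The governing quantity is the localized complexity $H(k,b)$, which for the uniform prior yields the minimax regret up to a universal factor.

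Our learner is not practical. Its constant is large, and we give a polynomial-time implementation only for the uniform prior and a known horizon (Appendix~\ref{app:comp}). We do not know whether Theorem~\ref{thm:main} can be attained in time linear in the number of experts, or whether Proposition~\ref{prop:oco} can be attained from gradients alone.

\appendix

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:lower}

\paragraph{Upper bound.} A process in $\mathcal P(b)$ has $\E_t[x_t^j]\ge0$, so $\E_t[(x_t^j)^2]\le1\le\tau(\E_t[x_t^j]+1/\tau)$. It therefore has profile $(\min\{b_r,\tau\})_r$ with slack $1/\tau$. Apply Theorem~\ref{thm:stoch} and \eqref{eq:harmonic}.

\paragraph{Common construction.} Both lower bounds use Assouad's method. Let $m=\lfloor\log_2N\rfloor$ and identify $2^m$ of the experts with the strings $f\in\{0,1\}^m$. The remaining experts always have loss $1$, and we label them with arbitrary strings. The best expert is a uniformly random $\theta\in\{0,1\}^m$. We bound the average regret over $\theta$ from below.

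For a parameter $\tau\in[1,\infty]$ and $a=1,\dots,m$, put
\[
\beta_a=\min\{b_{2^a-1},\tau\},\qquad\Delta_a=\frac1{2\beta_a}\le\frac12,\qquad\Sigma(\tau)=\sum_{a=1}^m\beta_a .
\]
The blocks $\{2^a-1,\dots,2^{a+1}-2\}$ cover $\{1,\dots,N-1\}$, and the sum of $1/r$ over each block is at most $2$. Hence
\begin{equation}\label{eq:blocks}
\Psi_T(b)\le T/\tau+2\Sigma(\tau).
\end{equation}

A \emph{query of bit $a$} draws a fresh bit $y$ that equals $\theta_a$ with probability $(1+\Delta_a)/2$, and gives expert $f$ the loss $\frac14\mathbf 1\{f_a\ne y\}$. If $f_a\ne\theta_a$, the excess loss has mean $\Delta_a/4$ and second moment $1/16$. Otherwise it is zero. The KL divergence between the two possible laws of $y$ is
\[
\Delta_a\ln\frac{1+\Delta_a}{1-\Delta_a}\le\frac83\Delta_a^2=\frac2{3\beta_a^2}.
\]
Suppose that, before some round, $\theta_a$ has affected the losses only through queries of bit $a$, and that their expected number is at most $\beta_a^2$. By Pinsker's inequality, flipping $\theta_a$ changes the law of the history by at most $\sqrt{1/3}<3/5$ in total variation. On average over $\theta$, the learner then puts weight at least $1/5$ on experts with $f_a\ne\theta_a$.

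Say that $f\ne\theta$ has \emph{type $a$} if $a$ is the largest index at which it differs from $\theta$. We assign the constants $b_r$ with $2^{a-1}\le r\le2^a-1$ to the $2^{a-1}$ experts of type $a$. All of these constants are at least $\beta_a$. The experts with constant loss $1$ have excess loss in $[0,1]$, so any remaining constants suit them.

\paragraph{Independent rounds.} The function $\tau\Sigma(\tau)$ is continuous and unbounded, and equals $m\le T$ at $\tau=1$. Choose $\tau$ with $\tau\Sigma(\tau)=T$. Then $\Psi_T(b)\le3\Sigma(\tau)$ by \eqref{eq:blocks}.

Run phases $a=m,m-1,\dots,1$. Phase $a$ consists of $\lfloor\beta_a^2\rfloor$ queries of bit $a$, except that experts of type greater than $a$ receive loss $1$. The phases take at most $\sum_a\beta_a^2\le\tau\Sigma(\tau)=T$ rounds. Afterwards all experts have loss $1$.

An expert of type $a$ has zero excess loss before phase $a$. During phase $a$, the ratio of its second moment to its mean is $\beta_a/2$. Later its excess loss lies in $[0,1]$. So the process belongs to $\mathcal P(b)$.

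In phase $a$, every expert with $f_a\ne\theta_a$ has mean excess loss at least $\Delta_a/4$, and the losses so far depend on $\theta_a$ only through the queries of this phase. The average regret is therefore at least
\[
\sum_a\lfloor\beta_a^2\rfloor\frac{\Delta_a}{20}\ge\frac{\Sigma(\tau)}{80}\ge\frac{\Psi_T(b)}{240}.
\]

\paragraph{I.i.d.\ rounds.} Take $\tau=\infty$. In each round, query bit $a$ with probability $q_a=2^{a-1}/(2^m-1)\ge1/N$. The excess loss of an expert of type $a$ has second moment at most $\frac1{16}\sum_{a'\le a}q_{a'}\le q_a/8$ and mean at least $q_a\Delta_a/4$. Their ratio is at most $\beta_a$, so the process belongs to $\mathcal P(b)$.

The conditional expected regret in round $t$ is at least $\sum_a\frac14q_a\Delta_a\,w_t\{f:f_a\ne\theta_a\}$. The testing bound applies to bit $a$ during the first $\lfloor\beta_a^2/q_a\rfloor\le Nb_1^2\le T$ rounds. So the average regret is at least
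\[
\sum_a\Bigl\lfloor\frac{\beta_a^2}{q_a}\Bigr\rfloor\frac{q_a\Delta_a}{20}\ge\frac{\Sigma(\infty)}{80}\ge\frac{\Psi_T(b)}{160}.
\]
This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:squint}}\label{app:squint}

Let $\xi_t$ be i.i.d.\ bits with mean $(1-1/n)/2$. Put $\ell_t^1=\xi_t$, $\ell_t^2=1-\xi_t$, and $\ell_t^j=1$ for $j\ge3$. Relative to expert $1$, these losses have profile $b_2=n$ and $b_j=1$ for $j\ge3$. Its complexity is at most $n\ln2+\ln N=O(n)$, and Theorem~\ref{thm:stoch} gives the upper bound.

Squint plays $w_{t+1}^j$ proportional to
\[
Z_t^j=\int_0^{1/2}\exp(\eta R_t^j-\eta^2V_t^j)\,d\eta .
\]
Restricting the integral to $[0,1/T]$ shows that $Z_t^j\ge e^{-2}/T$ for $t\le T$. So $\sum_{j\ge3}Z_t^j\ge e^\Lambda$, where $\Lambda=\ln((N-2)/(e^2T))\sim n$. Put $t_0=\lfloor n^2/8\rfloor$ and $\rho=\sqrt{\Lambda t_0}\sim\sqrt{T/8}$. For large $n$ we have $n\le\rho<(T-t_0)/n$.

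In every round the instantaneous regrets to experts $1$ and $2$ differ by $1$. Hence $V_{t_0}^1+V_{t_0}^2\ge t_0/2$. If the bits were fair, symmetry would give the event $A=\{V_{t_0}^1\ge t_0/4\}$ probability at least $1/2$. The KL divergence of the first $t_0$ bits from fair bits is at most $t_0/n^2\le1/8$. Pinsker's inequality therefore gives $\PP(A)\ge1/4$.

Write $R_t^1=D_t+X_t$, where $D$ is the compensator and $X$ is a martingale. Every rival has mean excess loss at least $1/n$, so $D_t-D_{t-1}\ge(1-w_t^1)/n\ge0$.

Suppose that $A$ holds, that $D_T<\rho/2$, and that $\max_{t\le T}X_t<\rho/2$. For $t_0\le t<T$ we then have $R_t^1\le\rho$ and $V_t^1\ge t_0/4$. This implies $\eta R_t^1-\eta^2V_t^1\le\rho^2/t_0=\Lambda$ for all $\eta\ge0$. Thus $Z_t^1\le e^\Lambda$ and $w_{t+1}^1\le1/2$. It follows that $D_T\ge(T-t_0)/(2n)>\rho/2$, a contradiction.

Let $\bar R=\E[R_T^1]=\E[D_T]$. The profile gives $\E[X_T^2]\le\E[V_T^1]\le\E[W_T^1]\le n\bar R$. By the inequalities of Markov and Kolmogorov,
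\[
\frac14\le\PP\Bigl(D_T\ge\frac\rho2\Bigr)+\PP\Bigl(\max_{t\le T}X_t\ge\frac\rho2\Bigr)
\le\frac{2\bar R}\rho+\frac{4n\bar R}{\rho^2}\le\frac{6\bar R}\rho .
\]
Hence $\bar R\ge\rho/24=\Omega(\sqrt T)$. \qed

\section{Continuous Models}\label{app:cont}

Let $\Pi$ be a prior on a measurable class $\mathcal F$, and let the losses $\ell_t:\mathcal F\to[0,1]$ be i.i.d.\ and jointly measurable. Let $f^*$ minimize the mean loss, and write $\Delta(f)=\E[\ell_1(f)-\ell_1(f^*)]$. The \emph{sampled learner} draws $f_1,f_2,\ldots$ independently from $\Pi$. It then runs the learner of Theorem~\ref{thm:main} on these experts, with $\pi^j$ proportional to $j^{-2}$.

\begin{proposition}\label{prop:cont}
Let $\kappa\in[0,1)$ and $d\ge1$. Suppose that $\E[(\ell_1(f)-\ell_1(f^*))^2]\le B\Delta(f)^\kappa$ for all $f$, and that
\begin{equation}\label{eq:doubling}
\Pi(\Delta\le r)\le(r/\epsilon)^d\,\Pi(\Delta\le\epsilon)\qquad\text{for all }0<\epsilon\le r .
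\end{equation}
Then the sampled learner has expected regret to $f^*$ at most
\[
O\Bigl(\Bigl(\frac{Bd}{1-\kappa}\Bigr)^{\frac1{2-\kappa}}T^{\frac{1-\kappa}{2-\kappa}}+d\ln(eT)\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\epsilon=\max\{1/T,\,(Bd/((1-\kappa)T))^{1/(2-\kappa)}\}$. We may assume $\epsilon\le1$, since otherwise the bound exceeds $T$. Let $k$ be the first index with $\Delta(f_k)\le\epsilon$. It is almost surely finite by \eqref{eq:doubling} with $r=1$.

Condition on the sample, and put $\Delta_j=\max\{\Delta(f_j),\epsilon\}$. Relative to $k$ we have $\E_t[(x_t^j)^2]\le4B\Delta_j^\kappa$ and $\E_t[x_t^j]+2\epsilon\ge\Delta_j$. So the losses have profile $b_j=\max\{1,4B\Delta_j^{\kappa-1}\}$ with slack $2\epsilon$. By Theorem~\ref{thm:stoch}, the expected regret to $f^*$ is at most $4C\,\E[H(k,b)]+3T\epsilon$.

We claim that for every $r\ge\epsilon$,
\begin{equation}\label{eq:sample}
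\E\ln\frac{\pi\{j:\Delta(f_j)\le r\}}{\pi^k}\le2d\ln\frac r\epsilon+3 .
\end{equation}
Put $s=\Pi(\Delta\le r)$ and $Z=\sum_{j:\Delta(f_j)\le r}j^{-2}$, so that the ratio in \eqref{eq:sample} is $k^2Z$. Let $j_0$ be the first index in this sum. Then $\E[Z\mid j_0]\le j_0^{-2}(1+sj_0)$. Since $\PP(j_0<y)\le sy$ for $y>0$,
\[
\E\ln\frac1{sj_0}\le\int_0^\infty\PP\bigl(j_0<e^{-y}/s\bigr)\,dy\le1 .
\]
Jensen's inequality and $\E[j_0]=1/s$ now give $\E\ln Z\le2\ln s+2+\ln2$. Likewise $\E\ln k\le\ln\E[k]=-\ln\Pi(\Delta\le\epsilon)$. With \eqref{eq:doubling}, these bounds prove \eqref{eq:sample}.

Let $\beta=4B\epsilon^{\kappa-1}$ and consider the integrand of $H(k,b)$ at $y$. For $y<1$, use \eqref{eq:sample} with $r=1$. For $1\le y<\beta$, the inequality $b_j>y$ implies $\Delta(f_j)\le\epsilon(\beta/y)^{1/(1-\kappa)}$, and we use \eqref{eq:sample} with this radius. For all other $y$ the integrand vanishes. Since $\int_0^\beta\ln(\beta/y)\,dy=\beta$,
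\[
\E[H(k,b)]\le2d\ln\frac1\epsilon+3+\beta\Bigl(\frac{2d}{1-\kappa}+3\Bigr).
\]
Substituting the value of $\epsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oco}]
Subtract from each loss function its minimum, so that it takes values in $[0,1]$. Let $\Pi$ be uniform on $\mathcal U$, within its affine hull. By convexity, $\{\Delta\le\epsilon\}$ contains the image of $\{\Delta\le r\}$ under the contraction towards $u^*$ by the factor $\epsilon/r$. This proves \eqref{eq:doubling}.

Next we pass from the Bernstein condition on gradients to one on losses. Fix $u$, and put $u(s)=u^*+s(u-u^*)$ and $g(s)=\E[x^{u(s)}]/s$ for $s\in(0,1]$. Then $\ell_1(u)-\ell_1(u^*)=\int_0^1x^{u(s)}\,ds/s$. The function $g$ is nonnegative and nondecreasing, with integral $\Delta(u)$. Therefore
\begin{align*}
\|\ell_1(u)-\ell_1(u^*)\|_{L^2}
&\le\sqrt B\int_0^1s^{\kappa/2-1}g(s)^{\kappa/2}\,ds\\
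&\le\frac{2\sqrt B}\kappa\int_0^1g(s)^{\kappa/2}\,ds
\le\frac{2\sqrt B}\kappa\,\Delta(u)^{\kappa/2}.
\end{align*}
The three steps use Minkowski's inequality, Chebyshev's inequality for oppositely ordered functions, and Jensen's inequality. So Proposition~\ref{prop:cont} applies with constant $B'=4B/\kappa^2$. Let $u_t$ be the mean of the distribution that the sampled learner plays in round $t$. By convexity, $\E\sum_t\Delta(u_t)$ obeys the bound of Proposition~\ref{prop:cont}.

It remains to secure the worst-case guarantee. Let $v_t$ be the iterates of online gradient descent, whose regret is $O(\sqrt T)$ on every sequence \citep{Zin03}. Run the learner of Theorem~\ref{thm:main}, with the uniform prior, on two experts with losses $\ell_t(u_t)$ and $\ell_t(v_t)$. Play the resulting convex combination of $u_t$ and $v_t$. By convexity and \eqref{eq:worstcase}, the regret is always $O(\sqrt T)$.

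In the stochastic case, condition on the sample and put $x_t=\ell_t(v_t)-\ell_t(u_t)$. Take $\epsilon$ as in the proof of Proposition~\ref{prop:cont}, with $B'$ in place of $B$. By \eqref{eq:linearize},
\[
\E_t[x_t^2]\le2B'\bigl(\Delta(u_t)^\kappa+\Delta(v_t)^\kappa\bigr)
\le2B'\epsilon^{\kappa-1}\bigl(\E_t[x_t]+2\Delta(u_t)+2\epsilon\bigr).
\]
This is Condition~\ref{cond:profile} for the first of the two experts, with constant $\max\{1,2B'\epsilon^{\kappa-1}\}$ and slack $2\Delta(u_t)+2\epsilon$. By Theorem~\ref{thm:stoch}, the expected regret to $u^*$ is at most
\[
O\bigl(1+B'\epsilon^{\kappa-1}\bigr)+2T\epsilon+3\,\E\sum_{t\le T}\Delta(u_t),
\]
which has the claimed order.
\end{proof}

\section{Computation}\label{app:comp}

Take the uniform prior on $N$ experts and a known horizon $T\ge2$. If some $b_j$ exceeds $T$, then $H(k,b)\ge T\ln2$ and the bound of Theorem~\ref{thm:main} is trivial. We may therefore restrict the learner to scenarios with $S_a=\emptyset$ for $a>\lceil\log_2T\rceil$. The proof of the theorem is unchanged.

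The objective $F_t$ depends on $\mu$ only through $p^i(\mu)$ and the variables
\[
z_{a,i,n}=\mu(k=i,\ |S_a|=n),
\qquad
y_{a,i,n,j}=\mu(k=i,\ |S_a|=n,\ j\in S_a),
\]
where $0\le n<N$ and $j\ne i$. Indeed, $\E_\mu[\cost]$, $\E_\mu[\mathbf 1\{k=i\}\eta_j]$, $s_\lambda^i$ and $g_\lambda^i$ are all linear in them. Their feasible values are exactly those for which $p$ is a probability vector and
\[
\sum_nz_{a,i,n}=p^i,\qquad0\le y_{a,i,n,j}\le z_{a,i,n},\qquad\sum_{j\ne i}y_{a,i,n,j}=n\,z_{a,i,n}.
\]
These constraints are clearly necessary. They are sufficient because every vector in $[0,1]^{N-1}$ with sum $n$ is a convex combination of indicators of $n$-sets, and the sets at different levels can be drawn independently given $k$.

For $\lambda\ge2\ln N$ all $g_\lambda^i$ vanish. By \eqref{eq:sums}, such a scale contributes at most $e^{-\lambda}$ to $\Phi_a$. So dropping the scales above a suitable multiple of $\ln(NT)$ changes $F_t$ by less than $\gamma_T/4$. Each round thus minimizes an explicit convex function over a polytope with $O(N^3\ln T)$ variables and constraints, to inverse-polynomial accuracy. The ellipsoid method does this in time polynomial in $N$ and $T$.

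\end{document}
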